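# Placement Design for AI Overviews: Safe Ranking and Long-Term Profit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI Overview pinned above the search results takes clicks from content creators. Wu et al. find that the resulting drop in effort can cost the search engine more than the overview earns. We ask what happens if the overview must compete for its position, with a score equal to $\rho$ times its quality. Call $\rho$ *safe* if it never lowers equilibrium profit, whatever the creators' convex costs and the overview's quality. We study symmetric equilibria of $n$ creators who have identical or i.i.d. private costs and take the distribution of the overview's quality as given. We prove that $\rho$ is safe exactly when $\rho\kappa\le1$, where $\kappa$ is an explicit function of the position biases alone.

For an overview that occupies one slot we obtain concrete rules. If $k<n$ slots receive attention and their biases are log-concave, then $\rho=1-k/n$ is safe. No larger factor works for all such pages when the overview's quality may be random. With a Poisson number of creators, $\rho=1$ is safe at every market size if and only if the Poisson transform of the biases is log-concave. The estimates of Wu et al. satisfy this condition. For deterministic overview quality and costs $x^\beta$ with $\beta\ge2$, the factor $1/3$ is safe for all non-increasing position biases.

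## 1 Introduction

Search engines now display generated answers next to the web pages from which those answers are built. Wu, Tang, Liu, Xu and Yao [1] model the consequences as a contest in which a creator earns her page's quality times the position bias of her rank. In their calibrated examples, an AI Overview lowers the engine's profit once creators adjust. They propose citations and payments as remedies, and tuning the payments requires estimates of the creators' costs.

In that model every page earns its slot through quality, while the overview receives the top slot unconditionally. This leads to our question.

*If the AI Overview is ranked together with the pages, how prominently can it be placed without risking long-term profit, when nothing is known about creator costs?*

With efforts held fixed, inserting one more item into a list sorted by quality cannot hurt. In equilibrium, however, creators who expect to land below the overview cut their effort, which also relaxes the pressure on their rivals. This response can outweigh the overview's contribution by an arbitrarily large factor (Proposition 4.5).

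We give three groups of results. All concern symmetric equilibria with identical or i.i.d. private costs, in the model of Section 3.

**(a) An exact criterion.** For every page layout we determine all safe score factors (Theorem 4.3). The criterion uses only position biases. It covers every convex cost function, every compactly supported cost distribution and every distribution of overview quality.

**(b) Simple rules for a one-slot overview.** With $k<n$ log-concave slots, the best uniform factor is $1-k/n$ when overview quality may be random (Theorem 4.4). In Poisson markets, a log-concavity condition is necessary and sufficient for neutral ranking ($\rho=1$) to be safe, and no $\rho>1$ is safe (Theorem 4.6). We verify the condition for the click data of [1].

**(c) Power costs.** Take a one-slot overview of deterministic quality and costs $x^\beta$ with $\beta\ge2$. Then $\rho=1/3$ is safe without log-concavity and for any number of creators (Theorem 5.1). For $n>k$ identical creators with quadratic costs, neutral ranking is safe on all $k$-slot pages exactly when $n\ge2k-1$ (Theorem 5.2).

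## 2 Related Works

**Creators and Generative AI.** The closest work is [1], from which we take the payoffs, the profit objective and the data. Yao et al. [2] treat generative AI as a competitor in a Tullock-type contest. Taitler and Ben-Porat [3] study an AI that withholds answers to preserve human data production. Peyronnet [4] compares myopic and long-run extraction of a web corpus. To our knowledge, the overview's position among the ranked pages has not been studied as an incentive instrument.

**Ranking and Self-Preferencing.** Sorting by quality is the probability ranking principle [5], which can be suboptimal with strategic publishers [6]. De Cornière and Taylor [7] study a search engine's bias toward its own content, and Zou and Zhou [8] study search neutrality under price competition. We seek a guarantee on quality investment that holds for all cost functions.

**Contest Design.** Our private-cost formulation follows Moldovanu and Sela [9], and our Poisson population follows Myerson [10]. A ranked overview resembles the reserve of Chawla, Hartline and Sivan [11], except that missing it demotes a page instead of excluding it. We borrow the quantile and Bernstein-polynomial representation of welfare from Golrezaei, Hajiaghayi and Shin [12] and from [1]. Our existence proof adapts the approximation and semicontinuity arguments of [13, 14]. Preservation of log-concavity by binomial mixing is known (see [15]), and we reprove the case we need.

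## 3 Model

**Web page creation.** Each of $n\ge2$ creators chooses an effort $x\in[0,1]$, which is also the quality of her page. If the page has position bias $v$, her utility is $xv-\gamma g(x)$. The function $g$ is differentiable, strictly increasing and strictly convex, with $g(0)=0$.

The cost parameters $\gamma$ are private and are drawn independently from a distribution $\Gamma$ with compact support in $(0,\infty)$. Let $\underline\gamma$ be the least point of the support. As in [1], full effort is unprofitable: $\underline\gamma g(1)>p_1$, where $p_1$ is the largest position bias. A point mass $\Gamma$ gives the symmetric game of [1].

**Page layout.** Pages are sorted by quality, with ties broken uniformly at random. A *layout* consists of three non-increasing vectors $p,p'\in[0,1]^n$ and $o\in[0,1]^{n+1}$ with $p'\le p$, $p_1>p_n$ and $o_1>0$.

- The $j$-th best page has bias $p_j$ if it is above the overview, or if there is no overview.
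- It has bias $p'_j$ if it is below the overview.
- The overview has bias $o_j$ if exactly $j-1$ pages are above it.

A layout is *one-slot* if the overview simply takes a place in the list. That is, for some $p_{n+1}\in[0,p_n]$ we have $o_j=p_j$ and $p'_j=p_{j+1}$. It *has $k$ slots* if $p_k>0=p_{k+1}$.

**Placement mechanism.** The overview has quality $a=\xi h(\mu)$. As in [1], $\mu$ is a creator's expected effort, and $h:[0,1]\to[0,1]$ is continuously differentiable, strictly increasing and concave. The shock $\xi\in[0,1]$ is independent of everything else and is realized after efforts are chosen. The value $\xi=0$ represents a query with no useful overview. The overview is *deterministic* if $\xi\equiv1$, which is the case in [1].

The engine announces a factor $\rho>0$ and gives the overview the score $t=\rho a$. Pages with $x\ge t$ go above it and the others go below. Pinning corresponds to $t=\infty$.

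Throughout, *equilibrium* means a symmetric, possibly mixed, Bayes–Nash equilibrium in which creators take $\mu$ as given and $\mu$ is consistent with their strategy. Thus a single creator ignores her own influence on the overview.

**Search engine's objective.** Let $C$ be the expected sum of quality times bias over the pages. Let $O$ be the expected quality times bias of the overview. Long-term profit is $W=C+O$. This is the objective of [1] without payments, up to a constant factor. A superscript $0$ refers to the game with no overview, so $W^0=C^0$.

**Definition 3.1.** For a given layout, $\rho$ is *safe* if $W\ge W^0$ for all $(\Gamma,g,h,\xi)$ and all equilibria of the two games. It is safe *for a class* of instances if this holds within the class.

## 4 Placement Mechanisms for General Costs

### 4.1 Equilibrium Properties

Let $b_j(y)=\binom{n-1}{j-1}y^{n-j}(1-y)^{j-1}$, and define

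$$A=\sum_{j=1}^np_jb_j,\qquad B=\sum_{j=1}^np'_jb_j,\qquad D=A-B,$$

$$V(y)=\sum_{j=1}^{n+1}o_j\binom n{j-1}y^{n+1-j}(1-y)^{j-1}.$$

A page that beats each rival with probability $y$ has expected bias $A(y)$ above the overview and $B(y)$ below it. An overview that beats each page with probability $y$ has expected bias $V(y)$. The function $A$ is strictly increasing, $B$ is non-decreasing, and $D\ge0$.

Given a symmetric strategy with effort CDF $F$, put $\pi(x)=\Pr(t>x)$ and

$$w(x)=A(F(x))-\pi(x)D(F(x)),\qquad U(\gamma)=\max_{x\in[0,1]}\{xw(x)-\gamma g(x)\}.$$

Thus $w(x)$ is the bias earned by effort $x$ if ties are won. It is non-decreasing and right-continuous, so the maximum exists.

**Proposition 4.1.** An equilibrium exists for every $\rho>0$, and also without the overview.

**Lemma 4.2.** For any equilibria with and without the overview, $U\le U^0$ on $[\underline\gamma,\infty)$ and $w\le w^0$ on $(0,1]$.

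The lemma limits discouragement. Creators may retreat from a quality level, but never so far that this level earns more attention than it did before. The proofs are in Appendices A and B.

### 4.2 Safe Mechanisms

Define the continuous non-increasing function

$$S(v)=n\int_0^1A(y)\,\mathbf 1\{A(y)\ge v\}\,dy.$$

For $\pi\in(0,1]$ and $y\le z$, let

$$L(\pi,y,z)=S\big(A(y)-\pi D(y)\big)-S\big(A(y)\big)+\pi n\int_y^zD(s)\,ds.$$

The *crowding-out multipliers* of the layout, which may be infinite, are

$$\kappa(\pi)=\sup_{0<y\le z\le1}\frac{L(\pi,y,z)}{\pi V(z)},\qquad \kappa=\sup_{0<\pi\le1}\kappa(\pi).$$

To interpret the ratio, fix a quality level at quantile $y$. Suppose that with probability $\pi$ the overview lies above this level, at quantile $z$. The difference of the $S$-terms bounds the attention lost because creators retreat below the level. The integral is the attention diverted from those who stay. The denominator is the attention that the overview receives.

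**Theorem 4.3.** For every layout, $\rho$ is safe if and only if $\rho\kappa\le1$. If $\kappa<\infty$, all equilibria satisfy

$$W-W^0\ge(1-\rho\kappa)\,O.$$

For deterministic overviews, both statements hold with $\kappa(1)$ in place of $\kappa$.

The proof, in Appendix C, applies Lemma 4.2 at each quality level and integrates. The matching examples use identical creators whose cost is almost linear up to a capacity. Hence heterogeneous private costs never shrink the set of safe factors.

**Remark (pinning).** The same examples show that a pinned overview lowers profit for some power cost whenever $h(1)\,o_1<\sum_j(p_j-p'_j)$. In a one-slot layout with $p_{n+1}=0$, this condition is just $h(1)<1$.

### 4.3 One-Slot Overviews

A $k$-slot layout is *log-concave* if $p_{j+1}/p_j$ is non-increasing for $j\le k$. Examples are equal biases, linearly decreasing biases and truncated geometric biases.

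**Theorem 4.4.** Every log-concave one-slot layout with $k<n$ slots satisfies

$$\frac n{n-1}\le\kappa\le\frac n{n-k}.$$

The upper bound is attained by $k$ equal slots. Hence $1-k/n$ is the largest factor that is safe for all these layouts. With $\rho=1$, they all satisfy $W\ge(1-k/n)W^0$.

For example, with ten slots and a hundred creators it suffices to score the overview at 90% of its quality. The lower bounds on $\kappa$ use overviews of random quality.

Without log-concavity the multiplier can grow linearly in $k$, however many creators there are.

**Proposition 4.5.** If a layout satisfies $\sum_{i=j}^np_i\le R\,o_j$ for all $j\le n$, then $\kappa(1)\le R$. In particular, one-slot layouts with $k$ slots have $\kappa(1)\le k$. For $2\le k<n$, the one-slot layout with $k$ slots $(1,\frac12,\dots,\frac12)$ has $\kappa(1)\ge k/8$.

In this example many creators are kept in the contest by their chance of winning the top slot. An overview that takes that slot discourages all of them.

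Now consider a *Poisson market*. The number of creators is Poisson with mean $\lambda$, and so is each creator's number of rivals [10]. Fix a one-slot layout with $k$ slots, set $p_j=0$ for all $j>k$, and define its Poisson transform

$$\Phi(s)=e^{-s}\sum_{j=0}^{k-1}p_{j+1}\frac{s^j}{j!}.$$

**Theorem 4.6.** In Poisson markets with a one-slot overview, no $\rho>1$ is safe. The factor $\rho=1$ is safe for every $\lambda>0$ if and only if $\Phi$ is log-concave on $[0,\infty)$. In that case, for every $x>0$, adding the overview with $\rho=1$ weakly increases the expected attention paid to items (pages or overview) of quality above $x$.

## 5 Placement Mechanisms for Power Costs

The design results of [1] assume $g(x)=x^\beta$ with $\beta\ge2$. For these costs, the growth seen in Proposition 4.5 cannot occur.

**Theorem 5.1.** Consider any one-slot layout, any $n\ge2$ and any $\Gamma$. Let the overview be deterministic and let $g(x)=x^\beta$ with $\beta\ge2$. Then all equilibria satisfy $W-W^0\ge(1-3\rho)\,O$. In particular, $\rho=1/3$ is safe for this class.

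The theorem allows $p_n>0$, as in [1]. The proof shows that quality weakly rises at all quantiles above the overview. Below it, we bound each creator's lost clicks along her indifference curve and charge them to a monotone potential.

For identical creators with quadratic costs, we can say exactly when no discount is needed.

**Theorem 5.2.** Fix $1\le k<n$. Consider identical creators, $g(x)=x^2$ and deterministic overviews. The factor $\rho=1$ is safe for this class on all one-slot layouts with $k$ slots if and only if $n\ge2k-1$. Moreover, each $\rho>4/5$ fails for $k=n-1$ equal slots when $n$ is large.

The best universal factor in the setting of Theorem 5.1 therefore lies in $[1/3,4/5]$. We do not determine it. The proofs are in Appendix D.

## 6 Application to Measured Position Biases

Wu et al. [1, Table 1] estimate the following biases without an overview (Type A) and below a pinned overview without citations (Type B).

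| Rank | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| A | .9911 | .9473 | .7173 | .6792 | .4170 | .2294 | .2116 | .1742 | .1485 | .1421 |
| B | .7557 | .6502 | .3974 | .3661 | .2280 | .1572 | .1519 | .1430 | .1392 | .1158 |

They measure the overview only at the top, where its bias of $.9888$ is close to that of the first Type A slot. We extrapolate by giving an overview in slot $j$ the Type A bias of that slot. We treat the point estimates as exact.

**Proposition 6.1.** Let $p$ be the Type A vector.

1. Its Poisson transform is log-concave. Hence $\rho=1$ is safe for a one-slot overview in every Poisson market.
2. Let $n=10$, let $p'$ be the Type B vector, and let $o_j=p_j$ for $j\le10$. Then $1.56\le\kappa(1)\le4.7$. Hence, for deterministic overviews, $\rho=0.21$ is safe and $\rho=0.65$ is not.

The Type A vector is not itself log-concave, so part 1 needs the exact condition of Theorem 4.6. Part 2 shows that the overview's size matters. The measured overview removes more than one and a half times the attention it receives, so it must be discounted substantially. The calculations are in Appendix E.

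## 7 Conclusion and Discussion

In our model, position biases alone determine which score factors protect long-term profit against every cost structure. For a one-slot overview on a log-concave page with many more creators than slots, almost neutral ranking suffices. No payments or citations are needed.

We do not cover asymmetric equilibria, or the game of [1] in which unequal costs are commonly known. A safety theorem for that game would imply, by taking $\xi\equiv0$, that all its equilibria yield the same profit. It also remains open to find the best constant in Theorem 5.1, and to measure the biases of overviews placed lower on the page.

## A Existence of Equilibrium

**Proof of Proposition 4.1.** The game without an overview is the case $\xi\equiv0$. A symmetric strategy is a joint law of $(\gamma,x)$ with first marginal $\Gamma$. These laws form a convex, weakly compact set.

Restrict efforts to $\{0,1/m,\dots,1\}$, and add independent uniform noise on $[0,1/m]$ to the score. The expected bias at each grid point is then continuous in the common strategy, including through $\mu$. The Kakutani–Fan–Glicksberg theorem gives an equilibrium $\sigma_m$ of this game, with ex ante utility $u_m$. Pass to a subsequence with $\sigma_m\to\sigma$. The scores converge in law to the score under $\sigma$. Define $F,\pi,w,U$ from $\sigma$.

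With $x_{(j)}$ the $j$-th highest effort, the creators' total utility is

$$\sum_jx_{(j)}\big(p'_j+(p_j-p'_j)\mathbf 1\{x_{(j)}\ge t\}\big)-\sum_i\gamma_ig(x_i).$$

This is bounded and upper semicontinuous. So the ex ante utility under $\sigma$ is at least $\limsup u_m$.

Fix $x<x'\le1$. Weak convergence gives $\liminf F_m(x'-)\ge F(x)$ and $\limsup\pi_m(x')\le\pi(x)$. Hence the first grid point at or above $x'$ earns a bias whose limit inferior is at least $w(x)$. Letting $x'\downarrow x$ shows that the best utility of type $\gamma$ has limit inferior at least $U(\gamma)$. By Fatou's lemma, $\liminf u_m\ge\mathbb E\,U(\gamma)$.

No effort gives type $\gamma$ more than $U(\gamma)$ against $\sigma$. Therefore almost every type best responds under $\sigma$. ∎

## B Properties of Equilibrium

Let $X$ be the quantile function of $F$, and let $\gamma(\cdot)$ be the non-increasing quantile function of $\Gamma$. Uniform tie-breaking amounts to giving each creator an independent uniform quantile $y$ and effort $X(y)$, and then ranking by quantile. The expected bias at quantile $y$ and the total clicks on pages are

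$$v(y)=A(y)-\pi(X(y))D(y),\qquad C=n\int_0^1X(y)v(y)\,dy.$$

Note that $v(y)\le w(X(y))$.

**Lemma B.1.** Every equilibrium has the following properties.

1. $w(x)\le A(F(x-))$ for all $x>0$. Without the overview, $F^0$ has no atom in $(0,1]$.
2. If $\gamma\ge\underline\gamma$ is not an atom of $\Gamma$ and $x$ attains $U(\gamma)$, then $F(x-)\le\Gamma((\gamma,\infty))\le F(x)$.
3. For almost every $y$,
$$U(\gamma(y))=X(y)v(y)-\gamma(y)g(X(y))\quad\text{and}\quad v(y)\le\gamma(y)g'(X(y)).$$

**Proof.** The actual expected bias of effort $x$ is the average of the non-decreasing function $A-\pi(x)D$ over $[F(x-),F(x)]$. It is at most $w(x)$, and every larger effort earns at least $w(x)$. Since effort $1$ is unprofitable, the supremum of type $\gamma$'s utility is $U(\gamma)$. So almost surely the chosen effort $x$ attains $U(\gamma)$, and it earns bias exactly $w(x)$ if $x>0$.

At an atom $x>0$, the function $A-\pi(x)D$ must therefore be constant on $[F(x-),F(x)]$. This gives part 1, because $D\ge0$ and $A$ is strictly increasing.

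If $\gamma<\gamma'$, adding the two optimality inequalities shows that every maximizer for $\gamma$ is at least every maximizer for $\gamma'$. This gives part 2. It also shows that type and effort are distributed as $(\gamma(y),X(y))$ for uniform $y$, which gives the equality in part 3. The inequality in part 3 holds because raising effort above $X(y)$ keeps the bias at least $v(y)$. ∎

**Proof of Lemma 4.2.** The functions $U$ and $U^0$ are non-negative, convex and Lipschitz. They tend to $0$ as $\gamma\to\infty$, since every maximizer satisfies $\gamma g(x)\le p_1$.

Outside a countable set, $\gamma$ is not an atom of $\Gamma$ and both functions are differentiable at $\gamma$. Their derivatives are $-g(x)$ and $-g(x^0)$, where $x$ and $x^0$ are the respective maximizers. Suppose $U(\gamma)>U^0(\gamma)$ at such a point. Then $x>0$ and $w(x)>w^0(x)=A(F^0(x))$. Lemma B.1 gives

$$F^0(x)<F(x-)\le\Gamma((\gamma,\infty))\le F^0(x^0).$$

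Hence $x<x^0$ and $(U-U^0)'(\gamma)>0$. So $U-U^0$ increases wherever it is positive. Since it tends to $0$, it is never positive.

Now fix $x>0$. If $F^0(x)=1$, then $w^0(x)=p_1\ge w(x)$. Otherwise let $x_+$ be the least point of the support of $F^0$ in $[x,1]$. By Lemma B.1, $w^0$ is continuous on $(0,1]$ and $w^0(x_+)=w^0(x)$. By this continuity and compactness of the support of $\Gamma$, the point $x_+$ attains $U^0(\gamma)$ for some $\gamma\ge\underline\gamma$. Then

$$x_+w(x_+)\le U(\gamma)+\gamma g(x_+)\le U^0(\gamma)+\gamma g(x_+)=x_+w^0(x_+).$$

Thus $w(x)\le w(x_+)\le w^0(x_+)=w^0(x)$. ∎

## C Omitted Proofs in Sections 4.2 and 4.3

### C.1 Proof of Theorem 4.3

**Step 1: The profit guarantee.** Assume $\kappa<\infty$. For $x\in(0,1]$, let $H(x)=n\int_{F(x)}^1v(s)\,ds$ be the expected attention paid to pages of quality above $x$. Then $C=\int_0^1H(x)\,dx$. Lemma 4.2 gives

$$H^0(x)=S(w^0(x))\le S(w(x)).$$

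Put $Z=F(t-)$. Given $t$, the overview's expected bias is $V(Z)$, and the pages below it are those with quantile less than $Z$. Write $y=F(x)$ and $\pi=\pi(x)$. We have $Z\ge y$ when $t>x$, and $Z\le y$ otherwise. Therefore

$$H(x)=S(A(y))-\mathbb E\Big[\mathbf 1\{t>x\}\,n\int_y^ZD\Big].$$

If $\pi=0$, then $H^0(x)\le H(x)$. If $\pi>0$, then $H^0(x)-H(x)\le\mathbb E[L(\pi,y,Z)\mid t>x]$. The inequality $L(\pi,y,z)\le\kappa\pi V(z)$ extends by continuity to all $0\le y\le z\le1$. So in both cases

$$H^0(x)\le H(x)+\kappa\,\mathbb E\big[V(Z)\mathbf 1\{t>x\}\big].\tag{1}$$

Integrating over $x$ gives $C^0-C\le\kappa\,\mathbb E[tV(Z)]=\rho\kappa\,O$, as claimed. For a deterministic overview $\pi(x)\in\{0,1\}$, so the argument needs only $\kappa(1)$.

**Step 2: An unfavorable equilibrium.** Suppose $\rho\kappa(\pi)>1$ for some $\pi$. By continuity there are $0<y<z<1$ with $L(\pi,y,z)>\pi V(z)/\rho$. Put $M=A-\pi D$ and $v_0=M(y)\ge0$, and fix $0<c<\min\{1,\rho\}$. Take identical creators with $\gamma=1$ and

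$$g(x)=xK(x),\qquad K(x)=v_0+(x/c)^m.$$

This cost is admissible for large $m$. Let $\tau=K^{-1}(A(z))\in(0,c]$ and

$$X(s)=\begin{cases}0,&s\le y,\\ K^{-1}(M(s)),&y<s<z,\\ K^{-1}(A(s)),&s\ge z.\end{cases}$$

Let $\xi$ equal $1$ with probability $\pi$ and $0$ otherwise. Choose an increasing affine $h:[0,1]\to[0,1]$ with $h(\int_0^1X)=\tau/\rho$, which is possible because $0<\tau/\rho<1$. The score is then $\tau$ with probability $\pi$ and $0$ otherwise, and $F(\tau-)=z$.

For $0<x<\tau$ we have $w(x)=M(F(x))\le K(x)$. For $x\ge\tau$ we have $w(x)=A(F(x))\le K(x)$. So no effort earns positive utility, while every quantile earns zero. Hence $X$ is an equilibrium. Since $X\le c$ and $\tau\le c$,

$$W\le c\Big[S(A(y))-\pi n\int_y^zD+\frac{\pi V(z)}\rho\Big].$$

**Step 3: The same creators without the overview.** Lemma B.1 gives $g'(X^0(s))\ge A(s)$ for almost every $s$. Where $A(s)>v_0$, this means

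$$X^0(s)\ge c\Big(\frac{A(s)-v_0}{m+1}\Big)^{1/m}\longrightarrow c\qquad(m\to\infty).$$

Fatou's lemma gives $\liminf W^0\ge c\,S(v_0)$. Consequently

$$\liminf_{m\to\infty}\,(W^0-W)\ge c\,\big[L(\pi,y,z)-\pi V(z)/\rho\big]>0.$$

So $\rho$ is not safe. When $\pi=1$, the overview in this example is deterministic. ∎

For the remark on pinning, take $v_0=0$ and $c<1$ close to $1$. Efforts above $c$ are unprofitable, so pinning yields at most $c\sum_jp'_j+h(1)o_1$. Step 3 gives $\liminf W^0\ge c\sum_jp_j$.

### C.2 Proof of Theorem 4.4

Let $\Delta_j=p_j-p_{j+1}$. In any one-slot layout, Pascal's rule and differentiation give

$$V=yA+(1-y)B,\quad V'=nD,\quad D=\sum_j\Delta_jb_j,\quad yA'=\sum_j(n-j)\Delta_jb_j.\tag{2}$$

**Step 1: $S$ is concave.** For $y\in(0,1)$ and $j\le k$, let $e_j=\binom{n-2}{j-1}y^{n-1-j}(1-y)^{j-1}$. Put $P=\sum_jp_je_j$ and $Q=\sum_jp_{j+1}e_j$. Then $A=yP+(1-y)Q$ and $A'=(n-1)(P-Q)$, so

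$$(n-1)\frac A{A'}=y+\frac{Q/P}{1-Q/P}.$$

The ratio $Q/P$ is the average of the non-increasing sequence $p_{j+1}/p_j$ under weights proportional to $p_j\binom{n-2}{j-1}((1-y)/y)^{j-1}$. Increasing $y$ shifts these weights toward smaller $j$ in the likelihood-ratio order. Hence $Q/P$ and $A/A'$ are non-decreasing. Since $A(0)=0$ and $S'(A(y))=-nA(y)/A'(y)$, the function $S$ is concave on $[0,p_1]$.

**Step 2: The upper bound.** Since $\Delta_j=0$ for $j>k$, equation (2) gives $yA'\ge(n-k)D$ and $yA\le V$. By concavity, at each $y\in(0,1)$,

$$S(A-\pi D)-S(A)\le\pi\frac{nAD}{A'}\le\pi\frac n{n-k}V.$$

Therefore

$$L(\pi,y,z)\le\pi\Big[\frac n{n-k}V(y)+V(z)-V(y)\Big]\le\frac n{n-k}\,\pi V(z).$$

The case $y=1$ follows by continuity. For $\rho=1$, Theorem 4.3 now gives $W^0\le C+\frac n{n-k}O\le\frac n{n-k}W$.

**Step 3: The lower bound.** Taking $z=y\in(0,1)$ and $\pi\to0$ gives $\kappa\ge nAD/(A'V)$. Let $\ell$ be the least index with $\Delta_\ell>0$. As $y\to1$, equation (2) gives $A/V\to1$ and $D/A'\to1/(n-\ell)$. Hence $\kappa\ge n/(n-\ell)$. We always have $\ell\ge1$, and $\ell=k$ for equal slots. ∎

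### C.3 Proof of Proposition 4.5

We have $S(B(y))-S(A(y))\le n\int_0^yA$ and $D\le A$, so $L(1,y,z)\le n\int_0^zA$. This is the expected total bias, without an overview, of the pages with quantile below $z$. If $I-1$ is binomial with parameters $n$ and $1-z$, then

$$n\int_0^zA=\mathbb E\sum_{i=I}^np_i\le R\,\mathbb E\,o_I=R\,V(z).$$

For the example, taking $y=z=1$ gives $\kappa(1)\ge S(1/2)$. Let $q=k/(4n)<1/4$, and let $N$ be binomial with parameters $n-1$ and $q$. Then

$$\Pr(N\ge k)\le\frac{(nq)^k}{k!}\le(e/4)^k\le e^{-k/3}\le e^{-nq/(1-q)}\le\Pr(N=0).$$

So $A(1-q)=\frac12\big[1+\Pr(N=0)-\Pr(N\ge k)\big]\ge\frac12$. Hence $S(1/2)\ge nq/2=k/8$. ∎

### C.4 Proof of Theorem 4.6

In a Poisson market, the binomial weights become Poisson weights with mean $\lambda(1-y)$. The factor $n$ in $C$, $H$, $S$ and $L$ becomes $\lambda$. Appendix A applies after conditioning on the number of creators. Appendices B and C.1 apply unchanged, because they use only these properties of the layout:

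- $A$, $B$ and $V$ are continuous, and $V>0$ on $(0,1]$.
- $A$ is strictly increasing with $A(1)=p_1$.
- $B$ is non-decreasing and $0\le B\le A$.

So Theorem 4.3 and inequality (1) hold. For a one-slot overview we now have

$$A(y)=V(y)=\Phi(\lambda(1-y)),\qquad A'=\lambda D,\qquad S'(A(y))=-\frac{A(y)}{D(y)}.$$

For $0<y<1$ and $z\ge y$, it follows that

$$L(\pi,y,z)-\pi V(z)=S(A-\pi D)-S(A)+\pi D\,S'(A),\tag{3}$$

where $A$ and $D$ are evaluated at $y$. The right side is $o(\pi)$ as $\pi\to0$. So $\kappa\ge1$, and no $\rho>1$ is safe.

If $\Phi$ is log-concave, then $A/A'$ is non-decreasing. The function $S$ is constant on $[0,A(0)]$, and it is decreasing and concave on $[A(0),p_1]$. So it is concave on $[0,p_1]$, and (3) is non-positive. Thus $\kappa=1$. Inequality (1) with $t=a$ is the claim about attention.

If $\Phi$ is not log-concave, then $(\log\Phi)''(s)>0$ for some $s>0$. Take $\lambda>s$ and $y=1-s/\lambda$. Then $S$ is strictly convex near $A(y)$, so (3) is positive for small $\pi$. Hence $\kappa>1$. ∎

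## D Omitted Proofs in Section 5

The score $t$ is now deterministic. If $t=0$, Step 1 of Appendix C.1 with $\pi\equiv0$ gives $C\ge C^0$. So assume $t>0$ and put $z=F(t-)$. Then $v(y)=B(y)$ for $y<z$, and $v(y)=A(y)$ for $y>z$. Also $\rho\,O=tV(z)$. We consider only the full-measure set of $y\in(0,1)$ on which part 3 of Lemma B.1 holds in both games.

### D.1 Proof of Theorem 5.1

**Step 1: Quantiles above the overview.** For $y>z$, Lemma 4.2 gives $A(y)\le w(X(y))\le A(F^0(X(y)))$. Hence $X^0(y)\le X(y)$, and

$$C^0-C\le n\int_0^z(X^0A-XB)\,dy.\tag{4}$$

**Step 2: Indifference curves.** Fix $y<z$. Write $\gamma=\gamma(y)$, $u=U(\gamma)$ and $x_1=X(y)$. For $x>0$, extending $g(x)=x^\beta$ beyond $1$, define

$$K(x)=\frac{u+\gamma x^\beta}x,\qquad\psi(x)=1-\frac{K(x)}{\gamma g'(x)}=1-\frac1\beta-\frac u{\beta\gamma x^\beta}.$$

Then $K'(x)=\gamma g'(x)\psi(x)/x$. If $x_1>0$, Lemma B.1 gives $K(x_1)=B(y)$ and $\psi(x_1)\ge0$. If $x_1=0$, it gives $u=B(y)=0$, and we set $K(0)=0$.

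In both cases $K'>0$ on $(x_1,\infty)$, and $K$ is convex because $\beta\ge2$. Let $J_y:[B(y),\infty)\to[x_1,\infty)$ be its concave inverse. Thus $J_y(v)$ is the largest $x$ with $xv-\gamma g(x)\ge u$. We need three facts.

(a) $X^0(y)\le J_y(A(y))$. Indeed, $X^0(y)A(y)-\gamma g(X^0(y))=U^0(\gamma)\ge u$.

(b) $J_y(A(y))\le t$. This effort is below $1$, since $u\ge0$ and $\gamma>p_1$. If it exceeded $t$, it would earn bias at least $A(z)>A(y)$, and hence utility above $u$.

(c) If $y<y'<z$ and $v\ge B(y')$, then $J_y(v)\le J_{y'}(v)$. To see this, let $x=J_y(v)$. The claim is immediate if $x\le X(y')$. Otherwise,
$$xv-\gamma g(x)=U(\gamma)\ge X(y')B(y')-\gamma g(X(y')).$$
The inequality between the outer terms survives replacing $\gamma$ by $\gamma(y')\le\gamma$. Its right side then equals $U(\gamma(y'))$, so $x\le J_{y'}(v)$.

**Step 3: The loss at one quantile.** We suppress $y$ in this step. By (2), $B<V<A$. Let $r=J(V)$ and $\phi(v)=vJ(v)=u+\gamma g(J(v))$. Then

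$$\phi'(V)=\frac{\gamma g'(r)}{K'(r)}=\frac r{\psi(r)}.$$

Facts (a) and (b) and the concavity of $J$ give

$$X^0A-XB\le J(A)D+B\big(J(A)-J(B)\big)\le D\Big[t+B\,\frac{r-x_1}{V-B}\Big].$$

Suppose $B>0$, so that $x_1>0$. On $[x_1,r]$ we have $\gamma g'\ge B$, and $\psi$ is concave and non-negative. Therefore

$$V-B=\int_{x_1}^r\frac{\gamma g'(x)\psi(x)}x\,dx\ge\frac Br\cdot\frac{(r-x_1)\psi(r)}2.$$

It follows that

$$X^0A-XB\le D\,\big[t+2\phi'(V)\big].\tag{5}$$

If $B=0$, then (5) is immediate.

**Step 4: Summing the losses.** Let $G(y)=\phi_y(V(y))$. By (c), $G(y')\ge\phi_y(V(y'))\ge G(y)$ for $y<y'<z$. So $G$ extends to a non-decreasing function on $(0,z)$, and $G'(y)\ge\phi_y'(V(y))V'(y)$ almost everywhere. By (b), $0\le G\le tV(z)$. Combining (4), (5) and $V'=nD$,

$$C^0-C\le\int_0^z(tV'+2G')\,dy\le3tV(z)=3\rho\,O.\qquad∎$$

### D.2 Proof of Theorem 5.2

Since $k<n$, we have $A(0)=V(0)=0$. Letting $y\to0$ in part 3 of Lemma B.1 shows that the common utility is zero in both games. The same lemma then gives $X^0=A/\gamma$. It also gives $X=B/\gamma$ below $z$ and $X=A/\gamma$ above $z$.

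By (2), $A+B=2V+(1-2y)D$. Hence

$$\gamma(C^0-C)=n\int_0^z(A^2-B^2)\,dy=V(z)^2+n\int_0^z(1-2y)D^2\,dy.\tag{6}$$

**Sufficiency.** Let $\rho=1$ and $n\ge2k-1$. We have $\gamma t\ge A(z)$. For $t<1$ this holds because effort $t$ is not a profitable deviation, and for $t\ge1$ it holds because $\gamma>p_1$. Thus $\gamma O\ge A(z)V(z)$. Since $A(z)-V(z)=(1-z)D(z)$, equation (6) gives

$$\frac\gamma n(W-W^0)\ge(1-z)D(z)\int_0^zD\,dy-\int_0^z(1-2y)D^2\,dy.\tag{7}$$

For $j\le k$, the polynomial $b_j$ is a positive multiple of $(y(1-y))^{j-1}y^{n-2j+1}$, and $n-2j+1\ge0$. Therefore

$$D(y)\le D(y')\quad\text{whenever }y\le y'\le1-y.\tag{8}$$

Put $s=\min\{z,1-z\}$. Pairing $y$ with $1-y$ and using (8) gives $\int_s^z(1-2y)D^2\le0$. On $[0,s]$, the function $D$ is non-decreasing and at most $D(z)$. Chebyshev's integral inequality then gives

$$\int_0^z(1-2y)D^2\le D(z)\int_0^s(1-2y)D\le D(z)(1-s)\int_0^sD.$$

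If $s=0$, this already shows that the right side of (7) is non-negative. If $s>0$, then by (8) the mean of $D$ on $[0,s]$ is at most its mean on $[0,z]$. Since $s(1-s)=z(1-z)$, we get $(1-s)\int_0^sD\le(1-z)\int_0^zD$. So again the right side of (7) is non-negative.

**Necessity.** Take $k\ge2$ slots of bias $1$, so that $D=b_k$. Let $\gamma=2$ and $\rho>1/2$. Put $X=B/2$, and choose an admissible affine $h$ with $\rho\,h(\int_0^1X)=1/2$.

Then $w(x)=2x$ for $x<1/2$, and $w(x)=1\le2x$ otherwise. So $X$ is an equilibrium, with $z=1$ and $\gamma O=1/\rho$. The function $b_k^2$ is proportional to a beta density with mean $(2n-2k+1)/(2n)$. Equation (6) gives

$$\gamma(W-W^0)=\frac1\rho-1-(2k-1-n)\int_0^1b_k^2\,dy.$$

For $\rho=1$ this is negative whenever $n<2k-1$. For $k=n-1$, the subtracted integral term equals $\frac{(n-3)(n-1)}{(2n-3)(2n-1)}$, which tends to $1/4$. So every $\rho>4/5$ fails for large $n$. ∎

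## E Omitted Proofs in Section 6

**Proof of Proposition 6.1.** For part 1, let $q_j=p_{j+1}$ for $0\le j\le9$ and $q_j=0$ for $j\ge10$. Put $f(s)=e^s\Phi(s)$. It suffices to show that $(f')^2-ff''\ge0$ on $[0,\infty)$. We have

$$(f')^2-ff''=\sum_{m=0}^{16}c_m\frac{s^m}{m!},\qquad c_m=\sum_{j=0}^m\binom mj\big(q_{j+1}q_{m-j+1}-q_jq_{m-j+2}\big).$$

Rounding each $c_m$ down to two decimals gives the following lower bounds $d_m$.

| $m$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $d_m$ | 0.18 | 0 | 0.10 | 0.35 | 0.57 | 0.47 | 0.07 | −0.51 | −1.17 |

| $m$ | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|
| $d_m$ | −1.59 | −1.00 | 2.73 | 8.47 | 15.39 | 23.61 | 30.17 | 28.87 |

For each $m\in\{7,8,9,10\}$,

$$d_m^2\,\frac{(m-4)!\,(m+4)!}{(m!)^2}\le4\,d_{m-4}\,d_{m+4}.$$

Indeed, the left sides are below $2.5,\ 9.7,\ 14.4,\ 4.8$, and the right sides are above $3.8,\ 19.3,\ 28.9,\ 6.6$. By the AM–GM inequality, the negative term of degree $m$ is dominated by the terms of degrees $m-4$ and $m+4$. These four pairs of degrees are disjoint, so the polynomial is non-negative. Theorem 4.6 applies.

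For part 2, the Type A and Type B vectors sum to $4.6577$ and $3.1045$. Taking $z=1$ and $y\to0$ in the definition of $\kappa(1)$ gives

$$\kappa(1)\ge\frac{4.6577-3.1045}{0.9911}>1.56.$$

The ratio $\sum_{i\ge j}p_i/p_j$ is below $4.7$ for $j=1$ and below $4$ for $j\ge2$. Proposition 4.5 gives $\kappa(1)\le4.7$. The claims about $\rho$ follow from Theorem 4.3. ∎
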